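# The price of taming a deep network: sharp lower bounds for TUSLA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tamed unadjusted stochastic Langevin algorithm (TUSLA) of Lovas, Lytras, Rásonyi and Sabanis divides the stochastic gradient by $1+\sqrt\lambda|\theta|^{2r}$. Its convergence theory covers networks with $n$ hidden layers when $r\ge n+2$. We prove that, for every $r\ge n$, a tanh network of polynomial size needs $n^{n/2-O(1)}$ iterations before it depends appreciably on the training labels. This holds for all bounded data, all initializations, and all admissible step sizes, penalties and temperatures. A similar bound holds for general bounded activations with biases. The threshold is exact: for $r<n$, one iteration can fit a data point, but the one-sided Lipschitz condition behind the convergence theory fails. The exponent is also exact. Without noise the optimal number of iterations is $n^re^{O(r)}$, and we construct a network on which the Langevin noise reduces it to $n^{n/2+O(1)}$.

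## 1 Introduction

Stochastic gradient Langevin dynamics (Welling and Teh, 2011) finds approximate global minimizers of a non-convex objective $u$ by sampling from the measure proportional to $e^{-\beta u}$, see Raginsky et al. (2017). The gradients of neural networks grow superlinearly, and explicit schemes with such drifts may diverge (Hutzenthaler et al., 2011). Building on the tamed sampler of Brosse et al. (2019), Lovas et al. (2023) therefore proposed TUSLA:

$$
\theta_{j+1}=\theta_j-\lambda\,\frac{G(\theta_j,X_{j+1})+\eta|\theta_j|^{2r}\theta_j}{1+\sqrt\lambda\,|\theta_j|^{2r}}+\sqrt{2\lambda/\beta}\;\xi_{j+1}. \tag{1}
$$

Here $G$ is the stochastic gradient of the loss, $(X_j)$ are the data and $(\xi_j)$ are standard Gaussian vectors. They obtain finite-time excess risk bounds for networks of any depth $n$, provided that $r\ge n+2$. The constants in these bounds grow very rapidly with $n$. We ask how much of this growth a better analysis, or a better tuning of (1), could remove.

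There is a simple reason to expect a cost. A deep network is nearly constant unless $|\theta|^2$ is at least of order $n$, and there the denominator reduces the step size to about $n^{-r}$. However, the resulting guess of $n^r$ iterations is wrong in two ways. Large weights amplify the gradient, which defeats the taming when $r<n$. Also, the Gaussian term is not tamed, so it can carry information gathered at small norm out to large norm.

We determine the effect of both mechanisms. The table gives the fewest iterations in which (1) can fit one data point whose label is not known in advance. The minimum is over all tunings, initializations and standard networks (Definition 1) of polynomial size.

| Regime | Iterations |
|---|---|
| $r<n$ | $1$ |
| $n\le r\le n^2$, best temperature | $n^{n/2+O(1)}$ |
| $r\ge n$, zero temperature | $n^re^{O(r)}$ |

We end the introduction with notation. The Euclidean and Frobenius norms are written $|\cdot|$, and the operator norm is $\|\cdot\|$. Gradients are taken in $\theta$, and $\operatorname{lip}g(\theta)=\limsup_{\theta'\to\theta}|g(\theta')-g(\theta)|/|\theta'-\theta|$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the activation unless stated otherwise. They may change from line to line.

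## 2 Main results and assumptions

### 2.1 Assumptions and key observations

The parameter is $\theta=(W_1,\dots,W_{n+1})\in\mathbb R^d$, where $W_i$ is a $d_i\times d_{i-1}$ matrix and $d_{n+1}=1$. The network is

$$
h_0=z,\qquad v_i=W_ih_{i-1},\qquad h_i=\sigma(v_i)\quad(1\le i\le n),\qquad f(\theta,z)=W_{n+1}h_n .
$$

In a network *with biases*, each $h_i$ has an extra coordinate equal to $1$, and each $W_i$ has an extra column. For $x=(z,y)$ put $G(\theta,x)=-2(y-f(\theta,z))\nabla f(\theta,z)$. The risk and the regularized objective are

$$
\mathcal R(\theta)=\mathbb E(Y-f(\theta,Z))^2,\qquad u(\theta)=\mathcal R(\theta)+\frac{\eta}{2r+2}|\theta|^{2r+2}.
$$

The next two assumptions hold throughout. The first describes the activations allowed by Lovas et al. (2023), and the second includes all their values of $\lambda,\eta,\beta$.

**Assumption 1.** The activation is $C^1$. The numbers $\sup|\sigma|$, $\sup|\sigma'|$ and $\operatorname{Lip}(\sigma')$ are at most some $K\ge1$.

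**Assumption 2.** The data $X_j=(Z_j,Y_j)$ are i.i.d. with $|Z_j|\le1$ and $|Y_j|\le1$. The variables $\theta_0,X_1,\xi_1,X_2,\xi_2,\dots$ are independent. Moreover $\lambda\in(0,1]$, $\eta\in[0,1]$ and $\beta\in(0,\infty]$.

**Definition 1.** A network is *standard* if it has no biases, $K=1$, $\sigma(0)=0$ and $\sigma'(0)=1$. The basic example is $\sigma=\tanh$.

The convergence proofs for TUSLA use the one-sided Lipschitz condition

$$
\langle\theta-\theta',\nabla u(\theta)-\nabla u(\theta')\rangle\ge-a|\theta-\theta'|^2\quad\text{for all }\theta,\theta', \tag{2}
$$

see Lovas et al. (2023, Proposition 1) and Lim et al. (2024, Remark 2.7). Our first observation is that no argument using (2) can reach $r<n$.

**Proposition 1.** *Consider a standard network with $\eta>0$ and $\mathbb P(Z\ne0)>0$. If $r>n$, then (2) holds for some $a$. If $0\le r<n$, it holds for no $a$.*

### 2.2 Lower bounds and their sharpness

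Let $(\theta_j)$ and $(\theta'_j)$ be runs of (1) with the same parameters and initial law, on data laws $P$ and $P'$. We compare the trained functions up to additive constants. Put $\tilde f(\theta,z)=f(\theta,z)-f(\theta,0)$, which equals $f$ for standard networks. Define

$$
\Delta_k=\sup_{|z|\le1}|\tilde f(\theta_k,z)-\tilde f(\theta_k',z)|,\qquad \mathcal W_k=\inf\mathbb E[1\wedge\Delta_k],
$$

where the infimum is over couplings of $\theta_k$ and $\theta'_k$.

**Theorem 1.** *Consider a standard network of any widths, with $r\ge n\ge15$. Suppose that $P$ and $P'$ have the same input marginal, and let $0<\delta\le1/100$. Then $\mathcal W_k\le3\delta$ whenever*

$$
k\le\frac{\delta^2\,(n+1)^{(n-1)/2}}{n\sqrt d}. \tag{3}
$$

**Theorem 2.** *There are $c>0$ and $n_0$, depending only on $K$, with the following property. Consider any network, with or without biases, with $r\ge n\ge n_0$ and $d\le e^{\sqrt n}$. Suppose that $P$ and $P'$ have the same input marginal.*

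*(a) If $k\le(cn)^r$, then $\mathcal W_k\le2^{-n-1}+10\sqrt{2\lambda kd/\beta}$.*

*(b) If $P$ and $P'$ also have the same label marginal and $k\le(cn)^{n/2}$, then $\mathcal W_k\le2^{-n}$.*

In particular, training on the true labels and training on shuffled labels produce almost the same random function. This gives a bound on the risk.

**Corollary 1.** *Let the law of $\theta_0$ be invariant under $W_{n+1}\mapsto-W_{n+1}$.*

*(a) In the setting of Theorem 1, $\mathbb E\mathcal R(\theta_k)\ge\mathbb EY^2-6\delta$ for every data law and every $k$ satisfying (3).*

*(b) In the setting of Theorem 2, suppose that $(Z,Y)$ and $(-Z,-Y)$ have the same law. Then $\mathbb E\mathcal R(\theta_k)\ge\mathbb EY^2-2^{1-n}$ for $k\le(cn)^{n/2}$.*

Note that $\mathbb EY^2$ is the risk of the zero predictor. For example, take a tanh network with $30$ hidden layers and $10^8$ weights, and any $r\ge30$. After $10^{10}$ iterations, TUSLA has improved on the zero predictor by at most $0.006$ in expectation, whatever the data and the tuning.

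**Remark 1.** The regularized excess risk, which Theorem 2 of Lovas et al. (2023) bounds from above, meets the same barrier. Take $\sigma=\tanh$, all widths one, and $Y=Z$ uniform on $\{\pm1\}$. The parameter $(1,\coth1,\dots,\coth1)$ has risk zero and squared norm at most $2n$. Hence $\inf u\le1/4$ if $\eta\le(2n)^{-r}/4$. Corollary 1(a) then gives $\mathbb Eu(\theta_k)-\inf u\ge1/2$ throughout (3).

To state the converse results we use the simplest learning problem.

**Definition 2.** A *configuration* consists of a standard network with $d_0=1$, an initial law, and values of $\lambda,\eta,\beta$. It *fits a point at step $k$* if, for each $y\in\{\pm1\}$, the run on the constant data $(1,y)$ satisfies $\mathbb P(|f(\theta_k,1)-y|\le1/2)\ge2/3$.

Under any coupling, both runs then succeed with probability at least $1/3$, so $\mathcal W_k\ge1/3$. For $r\ge n$ and $d=n^{O(1)}$, Theorem 1 therefore forces $k\ge n^{n/2-O(1)}$. If also $\beta=\infty$, Theorem 2(a) forces $k>(cn)^r$.

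**Theorem 3.** *Fix an activation as in Definition 1.*

*(a) If $0\le r<n$, some configuration of width one fits a point at step $1$.*

*(b) If $r\ge n\ge4$, some configuration of width one with $\beta=\infty$ fits a point at a step $k\le(Cn)^r$.*

*(c) Suppose that $\sigma$ is nondecreasing and $\mu:=\frac12(\sigma(+\infty)+\sigma(-\infty))>0$. For all large $n$ and all $r\in[n,n^2]$, some configuration with $d\le n^{29}$ fits a point at a step $k\le n^{n/2+22}$.*

Part (c) applies, for instance, to the activation equal to $\tanh x$ for $x\ge0$ and to $\frac45\tanh(5x/4)$ for $x<0$. The constructions use $\eta=0$. By continuity they also work for small $\eta>0$, and (a) works for large finite $\beta$.

## 3 Comparison with related work and our contributions

The existing error estimates for TUSLA are upper bounds (Lovas et al., 2023; Lim et al., 2024). In their image classification experiments, Lovas et al. use $r=1/2$ and observe that larger values suppress the gradient. Zhou and Chen (2026) argue that the denominator in (1) tames more than stability requires and can slow learning, and they propose a thresholded replacement. We know of no earlier iteration lower bound for TUSLA. Our results show that no tuning removes the slowdown, and they identify its threshold and its order.

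The closest lower bound is due to Shamir (2019). He shows that gradient descent on linear networks of width one needs $e^{\Omega(n)}$ iterations from Xavier or near-identity initializations. He notes that width, noise or another initialization might avoid this. For (1), we obtain a larger bound that survives all three and applies to nonlinear networks.

Several ingredients are known. Comparing noisy gradient descent on true and on uninformative labels in total variation is the method of Abbe and Sandon (2020). Running two trajectories with common randomness is the stability argument of Hardt et al. (2016). Products of layer norms are bounded through $|\theta|$ in Neyshabur et al. (2015). Section 6.1 uses a lazy training argument (Chizat et al., 2019; Oymak and Soltanolkotabi, 2019). The last step of Section 6.2 propagates norms through a random network, as in Poole et al. (2016).

The total variation method fails when the noise is small, and closeness of parameters says little when the network amplifies perturbations by $|\theta|^n$. Lemma 4 overcomes both difficulties. That lemma and the construction in Section 6.2 are our main technical contributions.

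## 4 Preliminary estimates

Set

$$
\alpha(t)=\frac{\lambda}{1+\sqrt\lambda\,t^{2r}},\quad \gamma(t)=\eta t^{2r}\alpha(t),\quad T(\theta,x)=\alpha(|\theta|)G(\theta,x),\quad s=\sqrt{2\lambda/\beta}.
$$

Then (1) reads $\theta_{j+1}=(1-\gamma(|\theta_j|))\theta_j-T(\theta_j,X_{j+1})+s\xi_{j+1}$. Direct calculation gives

$$
\alpha(t)\le(1\vee t)^{-2r},\quad t|\alpha'(t)|\le2r\alpha(t),\quad 0\le\gamma(t)\le1,\quad 0\le t\gamma'(t)\le2rt^{-2r}. \tag{4}
$$

Changing a label has the effect

$$
|T(\theta,(z,y))-T(\theta,(z,y'))|\le4\alpha(|\theta|)\,|\nabla f(\theta,z)|. \tag{5}
$$

The four lemmas below are proved in the Appendix. Put $\kappa=(n+1)^{-(n-1)/2}$.

**Lemma 1.** *For a standard network, $t\ge1$ and $|\theta|\le t$,*

$$
|f|\le\Big(\frac{t^2}{n+1}\Big)^{\frac{n+1}2},\quad|\nabla f|\le\kappa t^n,\quad|G|\le4\sqrt d\,\kappa t^{n+1},\quad\operatorname{lip}G\le(12n+2)\sqrt d\,\kappa t^{2n}.
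$$

When the noise is large, it hides the labels.

**Lemma 2.** *Let $\theta_{j+1}=\Psi_j(\theta_j)+s\xi_{j+1}$ and $\theta'_{j+1}=\Psi'_j(\theta'_j)+s\xi_{j+1}$, with $\theta_0=\theta'_0$ and $s>0$. The maps and $\theta_0$ may be random, but are jointly independent of $(\xi_j)$. If $|\Psi_j-\Psi'_j|\le\zeta$ everywhere, then the laws of the paths up to time $k$ are within $\sqrt k\,\zeta/(2s)$ in total variation.*

When the noise is small, it cannot increase the norm by much. Let $\Xi_j=s(\xi_1+\dots+\xi_j)$ and $\Omega_k=\{\max_{j\le k}|\Xi_j|\le1/10\}$.

**Lemma 3.** *We have $\mathbb P(\Omega_k^c)\le10s\sqrt{kd}$. On $\Omega_k$ there are $b_0,\dots,b_k\in[0,1]$ such that, for every $j\le k$,*

$$
\Big|\theta_k-b_j\theta_j+\sum_{l=j}^{k-1}b_{l+1}T(\theta_l,X_{l+1})\Big|\le\frac15 .
$$

Thus a perturbation made at norm $t$ can later be amplified only by a network of norm about $t$. The next lemma exploits this.

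**Lemma 4.** *Let $\Lambda$ be nondecreasing with $|\nabla f(\theta,z)|\le\Lambda(|\theta|)$. Let $\rho\ge3/2$ and $k\varepsilon\le1/40$. Suppose that, whenever $t=|\theta|\ge\rho$,*

$$
|T(\theta,x)|\le\varepsilon,\qquad\operatorname{lip}T(\theta,x)\le\varepsilon,\qquad\alpha(t)\Lambda(t)\Lambda(t+\tfrac12)\le\varepsilon. \tag{6}
$$

*Drive two runs by the same initial point, inputs and Gaussian vectors, with arbitrary labels. Then on $\Omega_k$ at least one of the following holds:*

*(i) $\sup_{|z|\le1}|f(\theta_k,z)-f(\theta'_k,z)|\le8k\varepsilon$;*

*(ii) both runs visit the ball $\{|\theta|\le\rho+1/5\}$ by time $k$.*

### 4.1 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** We may assume $k\ge1$. Condition (3) reads $kn\sqrt d\,\kappa\le\delta^2$. Couple the data so that the inputs agree.

Suppose first that $10s\sqrt{kd}>\delta$. By (4), (5) and Lemma 1, Lemma 2 applies with $\zeta=4\kappa$. A maximal coupling gives

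$$
\mathcal W_k\le2\sqrt k\,\kappa/s\le20k\sqrt d\,\kappa/\delta\le20\delta/n\le2\delta .
$$

Now suppose that $10s\sqrt{kd}\le\delta$, so that $\mathbb P(\Omega_k^c)\le\delta$. We apply Lemma 4 with

$$
\rho=3/2,\qquad\Lambda(t)=\kappa(1\vee t)^n,\qquad\varepsilon=13n\sqrt d\,\kappa .
$$

Then $k\varepsilon\le13\delta^2\le1/40$, and $|T|\le4\sqrt d\,\kappa\le\varepsilon$ everywhere. For $t\ge3/2$ we have $rt^{n-2r}\le r(2/3)^r\le1$, and therefore

$$
\operatorname{lip}T\le\alpha\operatorname{lip}G+\frac{2r\alpha}{t}|G|\le(12n+10)\sqrt d\,\kappa\le\varepsilon .
$$

Also $\alpha(t)\Lambda(t)\Lambda(t+\frac12)\le\kappa^2(4/3)^n\le\kappa$. So (6) holds.

In case (i), $\Delta_k\le104\delta^2\le2\delta$. In case (ii), Lemma 3 bounds both $|\theta_k|$ and $|\theta_k'|$ by $\frac32+\frac15+\frac1{40}+\frac15\le2$. Since $n+1\ge16$, Lemma 1 gives

$$
\Delta_k\le2\big(4/(n+1)\big)^{(n+1)/2}\le2(n+1)^{-(n+1)/4}\le\sqrt\kappa\le\delta .
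$$

Adding $\mathbb P(\Omega_k^c)$ yields $\mathcal W_k\le3\delta$. ∎

**Remark 2.** The proof applies unchanged to mini-batches. It also covers deterministic schedules $(\lambda_j,\eta_j,\beta_j)$ with $\lambda_j/\beta_j$ nonincreasing. One uses Lemma 2 while $10s_j\sqrt{kd}>\delta$ and Lemma 4 afterwards, which gives $\mathcal W_k\le5\delta$.

**Proof of Corollary 1.** Let $J$ change the sign of $W_{n+1}$, and let $P'$ be the law of $(Z,-Y)$. The map $J$ is orthogonal and $f(J\theta,\cdot)=-f(\theta,\cdot)$. Hence $\theta'_k$ has the law of $J\theta_k$. In case (b), $P$ and $P'$ share both marginals.

Let $F(\theta,z)$ be the truncation to $[-1,1]$ of $f(\theta,z)$ in case (a), and of $\frac12(f(\theta,z)-f(\theta,-z))$ in case (b). Since $|Y|\le1$, and by symmetry and convexity in case (b),

$$
\mathcal R(\theta)\ge\mathbb E(Y-F(\theta,Z))^2\ge\mathbb EY^2-2\varphi(\theta),\qquad\varphi(\theta):=\mathbb E[YF(\theta,Z)].
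$$

As $\varphi\circ J=-\varphi$, every coupling gives

$$
2\,\mathbb E\varphi(\theta_k)=\mathbb E[\varphi(\theta_k)-\varphi(\theta'_k)]\le\mathbb E[2\wedge\Delta_k].
$$

Thus $\mathbb E\mathcal R(\theta_k)\ge\mathbb EY^2-2\mathcal W_k$. Apply Theorem 1 or Theorem 2(b). ∎

## 5 Multilayer networks with general activations

If $\sigma(0)\ne0$ or there are biases, the gradient in the top layers need not be small near the origin. A run may then leave the ball of Lemma 4 in one step. We show that such a jump affects too few layers to matter. Constants in this section depend only on $K$.

**Lemma 5.** *Let $r\ge n\ge2$ and $d\le e^{\sqrt n}$. Put $t=|\theta|$ and $L(t)=(1+t^2/n)^{n/2}$. Then:*

*(a) $|\tilde f(\theta,z)|\le K^n\prod_{i=1}^{n+1}|W_i|$;*

*(b) $|\nabla f|\le C^nL(t)$, $\ |G|\le C^n(1+t)L(t)$ and $\operatorname{lip}G\le C^nL(t)^2$;*

*(c) $|T(\theta,(z,y))-T(\theta,(z',y))|\le(C/n)^{n/2}$;*

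*(d) the block of $T$ in layer $n+1-j$ has norm at most $16K^2d\,(K^2/j)^{j/2}$, the last factor being $1$ for $j=0$.*

**Proof of Theorem 2.** (a) Fix $c_0>0$ with $Ke^3(8c_0^2)^{1/4}\le1/4$. Put $\rho=c_0\sqrt n$, and take $n$ large enough that $\rho\ge3$. For $t\ge\rho$,

$$
\alpha(t)L(t)^2\le(t^{-2}+n^{-1})^n\,t^{-2(r-n)}\le\big(2/(c_0^2n)\big)^r .
$$

Moreover $1+t\le2L(t)$, $L(t+\frac12)\le2^nL(t)$ and $r\le2^r$. By (4) and Lemma 5(b), condition (6) holds with $\Lambda=C^nL$ and $\varepsilon=(C/n)^r$. Choose $c$ so small that $k\varepsilon\le4^{-n}$.

Apply Lemma 4 and work on $\Omega_k$. In case (i), $\Delta_k\le16\cdot4^{-n}\le2^{-n-1}$.

In case (ii), consider either run. Let $\tau\le k$ be its last visit to the ball of radius $\rho+1/5$. All steps after the one taken from $\theta_\tau$ have $|T|\le\varepsilon$. By Lemma 3, $\theta_k$ is within distance $1$ of

$$
b\,\theta_\tau-b'\,T(\theta_\tau,X_{\tau+1})\qquad\text{for some }b,b'\in[0,1].
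$$

Let $\ell=\lceil\sqrt n\rceil$. For large $n$, Lemma 5(d) shows that the lowest $n+1-\ell$ blocks of $T$ have total norm at most $32K^2e^{\sqrt n}(K^2/\ell)^{\ell/2}\le1$. The corresponding layers of $\theta_k$ thus have joint norm at most $2\rho$, and there are at least $n/2$ of them. Each of the other $\ell$ layers has norm at most $\rho+2+Ce^{\sqrt n}\le e^{2\sqrt n}$. Lemma 5(a) and the arithmetic-geometric mean inequality give

$$
|\tilde f(\theta_k,z)|\le K^ne^{3n}(8c_0^2)^{n/4}\le4^{-n}.
$$

Again $\Delta_k\le2^{-n-1}$. Adding $\mathbb P(\Omega_k^c)$ proves (a).

(b) If $10s\sqrt{kd}\le2^{-n-1}$, use (a). Otherwise couple the data so that the labels agree. Lemmas 2 and 5(c) give

$$
\mathcal W_k\le\frac{\sqrt k}{2s}(C/n)^{n/2}\le10\cdot2^nk\sqrt d\,(C/n)^{n/2}.
$$

This is at most $2^{-n}$ for $k\le(cn)^{n/2}$, if $c$ is small enough. ∎

## 6 Examples

This section proves Theorem 3. Throughout, $\eta=0$, the data point is $(1,y)$, and $f(\theta)$ means $f(\theta,1)$.

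### 6.1 A chain of single neurons

Take all widths one, $\beta=\infty$ and $\theta_0=(0,M,\dots,M)$, with $M$ large. Let $\mathbf e_1$ be the first coordinate vector, and let $U$ be the ball of radius $2M^{-n}$ about $\theta_0$. We have $f(\theta_0)=0$ and $\nabla f(\theta_0)=M^n\mathbf e_1$.

On $U$, any product of distinct ratios $W_i/M$ with $i\ge2$ equals $1+O(1/M)$. Hence $|v_i|\le3M^{i-1-n}$ and $\prod_{i\le n}\sigma'(v_i)=1+O(1/M)$. The partial derivatives of $f$ other than the first are at most $3/M$ in absolute value. Consequently, uniformly in $n$,

$$
\nabla f=M^n\big(\mathbf e_1+O(1/M)\big)\quad\text{on }U. \tag{7}
$$

**Proof of Theorem 3(a).** Since $r<n$, we can take $M$ so large that $(nM^2)^r\le M^{2n}$. At $\lambda=1$ we then have $\alpha(|\theta_0|)\ge M^{-2n}/2$. By continuity, equality holds for some $\lambda\in(0,1]$. For this step size, $\theta_1=\theta_0+yM^{-n}\mathbf e_1$. By (7), $f(\theta_1)=y+O(1/M)$. ∎

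**Proof of Theorem 3(b).** Let $\lambda=1$ and let $M$ be a large absolute constant. Put $\varrho_j=y-f(\theta_j)$ and $\omega_j=M^{2n}\alpha(|\theta_j|)$. On $U$ we have $nM^2/2\le|\theta|^2\le2nM^2$. So, while $\theta_j\in U$,

$$
(3nM^2)^{-r}\le\omega_j\le(2/n)^r\le1/16 .
$$

We prove by induction that $|\theta_j-\theta_0|\le\frac32M^{-n}(1-|\varrho_j|)$. If this holds at time $j$, then by (7) the next step has length $2\omega_j|\varrho_j|M^{-n}(1+O(1/M))\le M^{-n}/2$. The step therefore stays in $U$, and the mean value theorem gives

$$
\varrho_{j+1}=\varrho_j\big[1-2\omega_j(1+O(1/M))\big].
$$

So the step has length at most $\frac32M^{-n}(|\varrho_j|-|\varrho_{j+1}|)$, which completes the induction. It follows that $|\varrho_k|\le\exp(-k(3nM^2)^{-r})$. Take $k=\lceil(3nM^2)^r\rceil$. ∎

### 6.2 A network on which noise accelerates learning

The run starts at norm one, where the taming is mild, and records the label in a small output weight. The noise then pushes the norm up, which switches the gradient off. Finally the noise creates random hidden layers that are large enough to transmit a signal. Since $\mu>0$, the last hidden layer has a nonzero mean, and this amplifies the recorded label to order one.

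Take $d_1=\dots=d_{n-1}=D=n^{14}$ and $d_n=m=n^6$, so that $D^2\le d\le n^{29}$. Let $e_i=d_i^{-1/2}(1,\dots,1)^\top$ for $0\le i\le n$. The initial point $\theta_0$ has blocks

$$
W_i^0=n^{-1/2}e_ie_{i-1}^\top\quad(i\le n),\qquad W^0_{n+1}=0 .
$$

Thus $|\theta_0|=1$. Put $\kappa_0=n^{-n/2}$, and let $\mathbf e\in\mathbb R^d$ be the unit vector whose last block is $e_n^\top$.

**Lemma 6.** *If $\|W_i-W_i^0\|\le n^{-2}$ for all $i\le n+1$, then $-G(\theta,(1,y))=2y\kappa_0\big(\mathbf e+O(n^{-1/2})\big)$.*

**Proof of Theorem 3(c).** Define

$$
I=\int_0^1\frac{dx}{1+(1+x)^r},\qquad N=\Big\lceil\frac1{2\mu\kappa_0I\sqrt m}\Big\rceil,\qquad N'=\lceil Nd\,n^{-13/2}\rceil .
$$

Choose $\lambda=1$, $\beta=2Nd$ and $k=N+N'$. Then $s^2=1/(Nd)$. Integrating over $[0,1/r]$ shows that $I\ge1/(4n^2)$. Hence $N=O(n^{n/2-1})$, and $k\le n^{n/2+22}$ for large $n$. We show that $f(\theta_k)\to y$ in probability as $n\to\infty$, uniformly in $r\in[n,n^2]$.

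*Step 1: the first $N$ iterations.* With probability $1-o(1)$, for all $j\le N$,

$$
\text{each block of }\Xi_j\text{ has operator norm at most }n^{-4},\qquad\big||\theta_0+\Xi_j|^2-1-j/N\big|\le n^{-4}. \tag{8}
$$

To see this, recall that a $p\times q$ matrix of independent standard Gaussians has expected operator norm at most $\sqrt p+\sqrt q$ (Vershynin, 2018, Theorem 7.3.1). Each block of $\Xi_N$ thus has expected operator norm at most $2\sqrt{D/d}\le2n^{-7}$. Doob's inequality and a union bound give the first claim. The second concerns a centred martingale with terminal variance $6/d$, so it also follows from Doob's inequality.

Assume (8), and let $\Gamma_j=\theta_j-\theta_0-\Xi_j$ be the accumulated drift. Suppose that $j\le N$ and $|\Gamma_l|\le n^{-5/2}$ for all $l<j$. Then Lemma 6 applies at each such $\theta_l$. Also $|\theta_l|^2=(1+l/N)(1+O(n^{-5/2}))$. Since $r\le n^2$, this gives $|\theta_l|^{2r}=(1+l/N)^r(1+O(n^{-1/2}))$. Therefore

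$$
\Gamma_j=2y\kappa_0A_j\big(\mathbf e+O(n^{-1/2})\big),\qquad A_j:=\sum_{l<j}\frac1{1+(1+l/N)^r}.
$$

By monotonicity of the summand, $A_N=NI+O(1)$. Hence $2\kappa_0A_N=(1+o(1))/(\mu\sqrt m)$. In particular $|\Gamma_j|=O(n^{-3})\le n^{-5/2}$, and by induction the formula for $\Gamma_j$ holds up to $j=N$. The blocks $W_i^N$ of $\theta_N$ thus satisfy

$$
|\theta_N|^2=2+o(1),\qquad\|W_i^N\|\le2n^{-1/2}\ \ (i\le n),\qquad W_{n+1}^N=\frac{y\,(e_n+o(1))^\top}{\mu\sqrt m}. \tag{9}
$$

From now on we condition on a value of $\theta_N$ satisfying (9).

*Step 2: the remaining iterations.* Put $S=s\sqrt{N'}\sim n^{-13/4}$. Consider the random walk $\theta_N+\Xi_j-\Xi_N$ for $N\le j\le k$. Its squared norm is at least $|\theta_N|^2+2\langle\theta_N,\Xi_j-\Xi_N\rangle$, and the second term is a martingale with variance $O(S^2)$. So the walk stays in $\{|\theta|^2\ge3/2\}$ with probability $1-o(1)$.

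On this set, Lemma 1 gives $|T|\le\zeta:=4\sqrt d\,\kappa(2/3)^{(n-1)/2}$. Apply Lemma 2 to the walk and to the recursion in which $T$ is set to zero outside this set. Their total variation distance is at most

$$
\frac{\sqrt{N'}\,\zeta}{2s}=\frac{SNd\,\zeta}2\le n^{O(1)}(2/3)^{n/2}=o(1).
$$

The modified recursion agrees with (1) until it leaves the set. Hence the law of $\theta_k$ is within $o(1)$, in total variation, of that of $\theta_N+S\xi$, where $\xi$ is standard Gaussian.

*Step 3: the network at $\theta_N+S\xi$.* Condition on the layers below $i\le n$, and suppose $h_{i-1}\ne0$. Then $v_i=t_i(q_i+\chi_i)$, where $\chi_i$ is standard Gaussian and

$$
t_i=S|h_{i-1}|,\qquad q_i=W_i^Nh_{i-1}/t_i,\qquad|q_i|\le2n^{-1/2}/S=O(n^{11/4}).
$$

Let $i<n$ and suppose $t_i\ge S$. At least $D/2$ coordinates of $q_i$ lie in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-e^{-cD}$, at least $cD$ coordinates of $v_i$ exceed $S$. Since $\sigma(S)\ge S/2$, we then have $t_{i+1}\ge cS^2\sqrt D\ge c\sqrt n$. As $t_1=S$, induction gives $t_n\ge c\sqrt n$ with probability $1-o(1)$.

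For a standard Gaussian scalar $\chi$, we have $\mathbb E\sigma(t\chi)\to\mu$ as $t\to\infty$. Comparing Gaussian densities gives $|\mathbb E\sigma(t(q+\chi))-\mathbb E\sigma(t\chi)|\le|q|$. Given $h_{n-1}$, the average of the $m$ coordinates of $h_n$ therefore has mean $\mu+o(1)+O(|q_n|/\sqrt m)=\mu+o(1)$. Its variance is at most $1/m$. That is, $\langle e_n,h_n\rangle/\sqrt m\to\mu$ in probability.

Since $|h_n|\le\sqrt m$, (9) now gives $W_{n+1}^Nh_n\to y$ in probability. The noise in the output layer adds a centred Gaussian with standard deviation at most $S\sqrt m\sim n^{-1/4}$. So $f(\theta_k)\to y$ in probability. ∎

## 7 Conclusions

Whenever the one-sided Lipschitz condition used in its analysis holds, TUSLA needs a superexponential number of iterations in the depth. No refinement of the constants can change this. The threshold $r=n$ is exact, and the bound $n^{n/2}$ is sharp up to polynomial factors over standard networks of polynomial size.

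The barrier comes from taming by the norm of the whole parameter at unit scale. If $|\theta|$ is replaced by $|\theta|/(M\sqrt n)$ in (1), the one-step example of Section 6.1 works for every $r$. Our bounds do not cover such rescalings, thresholded taming (Zhou and Chen, 2026), or taming by the size of the gradient (Lim and Sabanis, 2024; Lytras et al., 2026).

One case is left open. The example of Section 6.2 needs $\mu\ne0$. For odd activations such as tanh, we only know that the optimal number of iterations at positive temperature lies between $n^{n/2-O(1)}$ and $(Cn)^r$.

## Appendix A Proofs

Write $a_i=|W_i|$ and $\Sigma_i=\operatorname{diag}\sigma'(v_i)$. Let $\pi_i$ be the product of all of $a_1,\dots,a_{n+1}$ except $a_i$, and let $\pi_{il}$ omit both $a_i$ and $a_l$. The chain rule gives

$$
\nabla_{W_i}f=p_ih_{i-1}^\top,\qquad p_{n+1}=1,\qquad p_i=\Sigma_iW_{i+1}^\top p_{i+1}, \tag{10}
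$$

where any bias column of $W_{i+1}$ is omitted. A dot denotes the derivative along a line of unit speed in $\mathbb R^d$. All these quantities are locally Lipschitz, so the derivative exists almost everywhere on the line. Continuous bounds on it are bounds on $\operatorname{lip}$.

### A.1 Complementary details to Section 2

**Proof of Proposition 1.** The Hessian of the penalty is at least $\eta|\theta|^{2r}$ times the identity. By Lemma 1, $\operatorname{lip}\nabla\mathcal R$ is at most a multiple of $(1\vee|\theta|)^{2n}$. This gives (2) for $r>n$.

Let $r<n$, and choose a unit vector $\nu$ with $\mathbb P(\langle\nu,Z\rangle\ne0)>0$. Keep one neuron in each layer and set all other weights to zero. Give the first neuron the weights $xM^{1-n}\nu^\top$, and set the remaining $n$ weights to $M$. Call this point $\theta_M(x)$. As $M\to\infty$, with everything else fixed,

$$
M^{-2}\mathcal R(\theta_M(x))\to\psi(x):=\mathbb E\,\sigma(x\langle\nu,Z\rangle)^2 .
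$$

The function $\psi$ is continuous, bounded and nonconstant, so it is not convex. Hence $\psi(x+b)+\psi(x-b)-2\psi(x)<0$ for some $x,b$. The corresponding second difference of the penalty is at most a multiple of $M^{2r}M^{2-2n}=o(M^2)$. So the second difference of $u$ tends to $-\infty$. But (2) would bound it below by $-ab^2M^{2-2n}$. ∎

### A.2 Complementary details to Section 4

**Proof of Lemma 1.** Since $|\sigma(x)|\le|x|$, we have $|h_i|\le a_1\cdots a_i$. The bound on $f$ follows from the arithmetic-geometric mean inequality. By (10), $|\nabla_{W_i}f|\le\pi_i$. Maclaurin's inequality gives

$$
\sum_i\pi_i^2\le\kappa^2t^{2n},\qquad\sum_i\sum_{l\ne i}\pi_{il}^2\le n(n+1)\kappa^2t^{2n-2}.
$$

The first estimate bounds $|\nabla f|$. In the same way, using the Cauchy-Schwarz inequality,

$$
|\dot h_j|\le|\dot v_j|\le\sum_{l\le j}|\dot W_l|\prod_{i\le j,\,i\ne l}a_i\le j^{1-j/2}t^{j-1}\le t^{n-1}.
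$$

Now differentiate (10). The derivatives of $h_{i-1}$ and of $W_{i+1},\dots,W_{n+1}$ contribute at most $\sum_{l\ne i}|\dot W_l|\pi_{il}$. Since $\|\dot\Sigma_j\|\le|\dot v_j|$, those of $\Sigma_i,\dots,\Sigma_n$ contribute at most $nt^{n-1}\pi_i$. Taking the Euclidean norm over $i$,

$$
\operatorname{lip}\nabla f\le(n+1)\kappa t^{n-1}+n\kappa t^{2n-1}\le3n\kappa t^{2n-1}.
$$

Finally $|y-f|\le1+t\sqrt{d_n}\le2\sqrt d\,t$. The remaining claims follow from

$$
|G|=2|y-f||\nabla f|,\qquad\operatorname{lip}G\le2|\nabla f|^2+2|y-f|\operatorname{lip}\nabla f. \tag{11}
$$

∎

**Proof of Lemma 2.** Condition on $\theta_0$ and on the maps. From any state, the two transition laws are Gaussian with relative entropy at most $\zeta^2/(2s^2)$. By the chain rule, the path laws have relative entropy at most $k\zeta^2/(2s^2)$. Apply Pinsker's inequality and average over the conditioning. ∎

**Proof of Lemma 3.** Doob's inequality gives $\mathbb P(\Omega_k^c)\le10\,\mathbb E|\Xi_k|\le10s\sqrt{kd}$. Put $b_l=\prod_{i=l}^{k-1}(1-\gamma(|\theta_i|))$, so that $0\le b_0\le\dots\le b_k=1$. Let $j<k$, the case $j=k$ being trivial. Unrolling the recursion shows that the vector to be bounded is

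$$
\sum_{l=j}^{k-1}b_{l+1}s\xi_{l+1}=b_{j+1}(\Xi_k-\Xi_j)+\sum_{l=j+1}^{k-1}(b_{l+1}-b_l)(\Xi_k-\Xi_l).
$$

On $\Omega_k$ this is a convex combination of vectors of norm at most $1/5$. ∎

**Proof of Lemma 4.** The Jacobian of $\theta\mapsto(1-\gamma(|\theta|))\theta$ is symmetric, with eigenvalues $1-\gamma$ and $1-\gamma-t\gamma'$. For $t\ge3/2$ we have $2rt^{-2r}\le1$, so by (4) both lie in $[-1,1]$.

Put $g_j=|\theta_j-\theta'_j|$, and let $\tau$ be the first time at which $|\theta_j|<\rho+1/10$. If $j<\tau$ and $g_j\le1/10$, the segment from $\theta_j$ to $\theta'_j$ lies in $\{|\theta|\ge\rho\}$. By (5) and (6),

$$
g_{j+1}\le(1+\varepsilon)g_j+\zeta_j,\qquad\zeta_j:=\min\{2\varepsilon,\ 4\alpha(|\theta_j|)\Lambda(|\theta_j|)\}.
$$

Since $(1+\varepsilon)^k\le2$, induction gives $g_l\le2\sum_{j<l}\zeta_j\le4k\varepsilon\le1/10$ for $l\le\tau\wedge k$. If $\tau\le k$, this proves (ii).

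Otherwise, Lemma 3 gives $|\theta_k|\le|\theta_j|+\frac1{40}+\frac15$ for every $j<k$. The segment from $\theta_k$ to $\theta_k'$ thus lies in the ball of radius $\min_{j<k}|\theta_j|+\frac12$. Therefore

$$
|f(\theta_k,z)-f(\theta'_k,z)|\le8\sum_{j<k}\alpha(|\theta_j|)\Lambda(|\theta_j|)\Lambda(|\theta_j|+\tfrac12)\le8k\varepsilon,
$$

which is (i). ∎

### A.3 Complementary details to Section 5

**Proof of Lemma 5.** With or without biases, $|h_i|\le B:=2K\sqrt d\le C^n$.

(a) Layer $i\le n$ is $Ka_i$-Lipschitz in its input, and the output layer is $a_{n+1}$-Lipschitz.

(b) Put $\bar a_i=(1+a_i^2)^{1/2}$ and $\Pi=\bar a_2\cdots\bar a_n$. By the arithmetic-geometric mean inequality, any product of at most $n$ distinct $\bar a_i$ is at most $L(t)$. In particular $\bar a_{n+1}\Pi\le L(t)$.

We have $|y-f|\le2B\bar a_{n+1}$, and (10) gives $|\nabla f|\le C^n\bar a_{n+1}\Pi$. From $|\dot v_1|\le B$ and $|\dot v_j|\le B+Ka_j|\dot v_{j-1}|$ we get $|\dot v_j|\le C^n\Pi$. Differentiating (10) then gives $\operatorname{lip}\nabla f\le C^n\bar a_{n+1}\Pi^2$. Now apply (11).

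(c) If $t\ge\sqrt n$, then $L(t)\le(2t^2/n)^{n/2}$. So (b) and (4) already give $|T|\le(C/n)^{n/2}$.

Let $t\le\sqrt n$. Then $|y-f|$, $|\nabla f|$ and every product of distinct $a_i$ are at most $C^n$. Changing the input changes $h_j$ and $\Sigma_j$ by at most $2K^ja_1\cdots a_j$, and it changes $f$ by at most $C^n\pi_{n+1}$. In (10), the factors that change are $h_{i-1}$ and $\Sigma_i,\dots,\Sigma_n$, and they are accompanied by $W_{i+1},\dots,W_{n+1}$. Hence $\nabla_{W_i}f$ changes by at most $C^n\pi_i$.

Since $\pi_i\le(t^2/n)^{n/2}$, the gradient $G$ changes by at most $C^n(t^2/n)^{n/2}$. Finally $\alpha(t)t^n\le1$.

(d) For $i=n+1-j$, (10) gives $|p_i|\le K^j(t^2/j)^{j/2}$. The corresponding block of $G$ thus has norm at most $4B^2(K^2/j)^{j/2}(1\vee t)^{j+1}$. Use (4) and $j+1\le2r$. ∎

### A.4 Complementary details to Section 6

**Proof of Lemma 6.** For $i\le n$ we have $\|W_i\|\le n^{-1/2}(1+n^{-3/2})$. For large $n$, any product of $j$ of these norms is therefore at most $2n^{-j/2}$. In particular $|h_i|\le|v_i|\le2n^{-i/2}$.

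Put $\hat h_i=n^{i/2}h_i$, so that $\hat h_0=e_0$. Using $|\sigma(x)-x|\le x^2/2$,

$$
|\hat h_i-e_i|\le|\hat h_{i-1}-e_{i-1}|+2n^{-3/2}+2n^{-i/2}.
$$

Summing gives $h_n=\kappa_0(e_n+O(n^{-1/2}))$, and $h_n^\top$ is the last block of $\nabla f$. Since $|W_{n+1}|\le n^{-2}$, (10) bounds each of the other $n$ blocks by $2n^{-3/2}\kappa_0$. Finally $|f|\le2n^{-2}\kappa_0$, and the claim follows. ∎
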